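# Size Cannot Replace Precision in Depth-2 Neural Networks with Bounded Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A sigmoidal element sends a real number to the next layer, while a linear threshold element sends one bit. With polynomially bounded weights and inverse polynomial separation at the output, the two kinds of network are polynomially equivalent at every fixed depth. We study depth-2 networks when the separation may be arbitrarily small. We give an explicit Boolean function of $n$ variables that is computed by a depth-2 sigmoidal network of size $O(n^{8/3})$ with all weights and thresholds in $[-1,1]$. Any depth-2 threshold circuit for this function with $s$ hidden gates and integer hidden weights of magnitude at most $W$ has $sW=2^{\Omega(n^{1/3})}$, whatever its output weights. Moreover, for some $c>0$, any depth-2 sigmoidal network for it with size and weights at most $2^{cn^{1/3}}$ has doubly exponentially small separation. Both bounds follow from one theorem on matrices: the function has sign rank $O(n^{2/3})$, yet every real matrix with its signs has rank $2^{\Omega(n^{1/3})}$ or a dynamic range of $2^{\Omega(n^{1/3})}$ bits. Our exponential bounds do not cover circuits with unrestricted weights in both layers.

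# 1 Introduction

A basic question about neural networks is how much is gained by using continuous elements in place of binary ones. Siu, Roychowdhury and Kailath [20] asked this question for Boolean functions, and showed by rational approximation that little is gained for parity. Their analysis assumes that accepted and rejected inputs are separated at the output by an inverse polynomial amount. Some such assumption is needed in any argument that replaces the elements by approximations.

For threshold elements, precision is never a serious issue. A gate with $s$ inputs can always be realized with $O(s\log s)$ bits per weight [15]. One might hope for a similar principle for smooth networks, at least if the network may be rebuilt with more elements. We show that no such principle holds for depth-2 networks with bounded weights. We construct an explicit function $f_n$ with the following properties.

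- A depth-2 sigmoidal network of polynomial size, with weights and thresholds in $[-1,1]$, computes $f_n$ with some positive separation (Theorem 3).
- A depth-2 threshold circuit for $f_n$ needs exponential size or exponentially large integer weights in its hidden layer, even if its output weights are unrestricted (Theorem 2).
- A depth-2 sigmoidal network for $f_n$ needs exponential size, exponentially large weights, or doubly exponentially small separation (Theorem 4).

Here "exponential" means $2^{\Omega(n^{1/3})}$. The main step is a tradeoff between rank and precision for real matrices with prescribed signs (Theorem 1).

## 1.1 Background, Related Work and Definitions

We take Boolean functions to be maps $\{1,-1\}^n\to\{1,-1\}$, and we put

$$\sigma(u)=\frac{2}{1+e^{-u}}-1,\qquad sgn(u)=\begin{cases}1&u\ge0\\-1&u<0.\end{cases}$$

Logarithms are to base 2, and $[N]=\{0,\dots,N-1\}$.

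Maass, Schnitger and Sontag [13] proved the polynomial equivalence mentioned in the abstract. They, and DasGupta and Schnitger [5], also found functions for which a constant number of sigmoidal elements replaces an unbounded number of threshold gates. Li, Reichman, Williams and Wu [12] recently studied small weights without separation. They showed that polynomial-size depth-2 sigmoidal networks with small *integer* weights compute exactly the class THR∘MAJ. This is the class of polynomial-size depth-2 threshold circuits with polynomially bounded hidden weights and arbitrary output weights. By [7], it is larger than the class in which all weights are small. Our results show that small *real* weights reach exponentially far beyond THR∘MAJ.

The standard lower bound method for THR∘MAJ is sign rank [6]. For example, Chattopadhyay and Mande [4] used it to show that large hidden weights add power. It cannot be used for our function, whose sign rank is sublinear under every partition of the variables. We know of no earlier superpolynomial lower bound against THR∘MAJ for such a function. Hansen and Podolskii [9] showed that THR∘MAJ consists of the signs of sparse polynomials of polynomial degree over the domain $\{1,2\}^n$. To our knowledge it has remained open whether higher degree adds power. Remark 3 shows that it does. For recent work on depth-2 circuits with unrestricted hidden weights, which we do not use, see [21].

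Three kinds of earlier result are close to Theorem 1.

- Matrices of small sign rank can have exponentially small discrepancy [3, 19, 10]. This forces polynomially many bits of precision on every low rank realization. We use such a matrix as a building block and amplify the bound to exponentially many bits.
- Exponentially many bits can be necessary when the dimension of a geometric realization is held fixed [8, 11]. We allow the dimension to grow exponentially.
- Polynomials of low degree can need doubly exponential coefficients to represent a function in sign [18], a phenomenon that builds on the growth argument of Beigel [1]. We restrict only the rank, so rows and columns may be rescaled arbitrarily.

The paper has two parts. The first proves the matrix theorem and applies it to threshold circuits. The second treats networks of continuous elements. We begin with the models and the functions.

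**Definition 1** A $\gamma$ *element* computes $\gamma(w\cdot z-\theta)$, where $w$ is its vector of weights and $\theta$ is its threshold. In a *depth-2 network*, the hidden elements read the inputs, and one output element reads the hidden elements and the inputs. A network $C$ computes $f$ *with separation* $\delta>0$ if, for some $t_C$, we have $f(z)(C(z)-t_C)\ge\delta$ for all $z$. □

**Definition 2** Split the variables of $f$ into two groups $X$ and $Y$. A real matrix $F$ *represents* $f$ if $f(X,Y)F(X,Y)>0$ for all $X,Y$. The *sign rank* of $f$ is the least rank of such a matrix. The *precision* of $F$ is its dynamic range in bits, $\log(\max|F|/\min|F|)$. □

**Definition 3** A function $g:\mathcal X\times\mathcal Y\to\{1,-1\}$ on finite sets is *$\eta$-hard* if there is a probability distribution $\mu$ on $\mathcal X\times\mathcal Y$ such that

$$\big|\mathbf E_{(x,y)\sim\mu}\ g(x,y)\langle U_x,V_y\rangle\big|\le\eta$$

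for all real vectors $U_x,V_y$ of Euclidean norm at most 1, in any dimension. □

**Definition 4** Given $g$ and integers $k,M,R$, the WINNER function has the following inputs.

- A *row* $X$ consists of $k$ triples $(i_j,a_j,x_j)\in[M]\times[R]\times\mathcal X$, for $j=1,\dots,k$.
- A *column* $Y$ consists of $kM$ *slots* $(b_{j,i},y_{j,i})\in[R]\times\mathcal Y$, for $j=1,\dots,k$ and $i\in[M]$.

The *score* of $j$ is $b_{j,i_j}-a_j$. The *level* $\ell(X,Y)$ is the largest score, and the *winner* is the largest $j$ with that score. The value of the function is $g(x_j,y_{j,i_j})$, where $j$ is the winner. □

**Definition 5** Let $k\ge48$ be a multiple of 4. Put $R=2^k$ and $Q=2^{5k}$, and let $M$ be the power of 2 with $128k\le M<256k$. On $\mathcal X=[Q]\times[Q^2]$ and $\mathcal Y=[Q]\times[4Q^2]$ define

$$g_Q\big((p,q),(p',q')\big)=sgn(pp'+q-q'+Q).$$

The function $f_n$ is WINNER for $g_Q,k,M,R$, with all integers written in binary. It has $n=\Theta(k^3)$ variables, and each of the integers is an affine function of them. □

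# 2 Results for Threshold Circuits

The idea of the proof is as follows. Suppose a matrix of low rank and low precision represents WINNER. By linear programming duality we rescale its rows and columns so that every entry is at most $2^{|\ell|}$ in magnitude, with equality on the support of a coupling of rows and columns. (A scaling of this kind is used for pivoting in [16].) Low precision forces many of these extremal entries to lie at one level $h$, far from the ends of the range of levels.

A row is much shorter than a column. An entropy argument therefore lets us prescribe a few unread slots of the column of an extremal entry. We use this freedom to place extremal entries on the diagonal of a large submatrix whose other entries lie at level $h+1$ and follow the hard distribution of $g$. These other entries must be tiny, and so the submatrix has large rank.

**Theorem 1** Let $k\ge48$ be a multiple of 4, let $g$ be $4^{-k}$-hard, and let $R=2^k$ and $M\ge4\log(MR|\mathcal X|)+5$. Then every matrix that represents WINNER has rank greater than $2^{k/4}$ or precision greater than $2^{k/4}$. In particular, this holds for $f_n$. □

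For circuits we obtain the following result. Besides the elements with small weights, it allows a few gates with arbitrary weights.

**Theorem 2** Suppose $f_n$ is computed by a depth-2 network whose output element is a threshold gate with arbitrary real weights, and whose hidden layer consists of

- $s\ge1$ elements, each an arbitrary real function of a linear form with integer weights of magnitude at most $W\ge1$, and
- $t\ge0$ threshold gates with arbitrary real weights.

Then $(t+1)\log(nsW)=\Omega(n^{1/3})$. In particular, if $t=0$ then $sW=2^{\Omega(n^{1/3})}$. □

We need two lemmas. The first is standard.

**Lemma 1** Let $g$ be $\eta$-hard under $\mu$. If a matrix $A$ has rank at most $r$ and satisfies $0\le g(x,y)A(x,y)\le1$ for all $x,y$, then $\mathbf E_\mu|A|\le r\eta$.

*Proof.* Among the bases of the row space that consist of rows of $A$, take one of maximum volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence $A(x,y)=\langle U_x,V_y\rangle$ with $U_x,V_y\in[-1,1]^r$. These vectors have norm at most $\sqrt r$, so $\mathbf E_\mu|A|=\mathbf E_\mu\, gA\le r\eta$. □

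The second is a variant of the example of Hatami, Hosseini and Lovett [10]. Write $\chi(\xi)=e^{2\pi\sqrt{-1}\,\xi}$. We use the large sieve inequality [14]: *if the numbers $\xi_j$ are pairwise at distance at least $\theta$ modulo 1, then the matrix $(\chi(m\xi_j))$, with $m\in[Q]$, has squared operator norm at most $Q+1/\theta$.*

**Lemma 2** The function $g_Q$ is $28Q^{-1/2}$-hard.

*Proof.* Choose $p,p'\in[Q]$, $q\in[Q^2]$ and $d\in\{-Q,\dots,Q-1\}$ uniformly and independently, and put $q'=pp'+q+Q-d$. Then $1\le q'\le2Q^2$ and $g_Q=sgn(d)$. This defines $\mu$.

Given vectors as in Definition 3, put

$$\hat U_p(\xi)=\sum_q U_{p,q}\chi(q\xi),\qquad \hat V_{p'}(\xi)=\sum_{q'}V_{p',q'}\chi(-q'\xi),\qquad S(\xi)=\sum_d sgn(d)\chi(-d\xi).$$

The expectation in Definition 3 equals

$$\frac1{2Q^5}\int_0^1\chi(Q\xi)S(\xi)\sum_{p,p'}\chi(pp'\xi)\ \hat U_p(\xi)\cdot\hat V_{p'}(\xi)\,d\xi .$$

Let $\Gamma_\xi$ be the $Q\times Q$ matrix $(\chi(pp'\xi))$. We have $\sum\|U_{p,q}\|^2\le Q^3$ and $\sum\|V_{p',q'}\|^2\le4Q^3$. By the Cauchy–Schwarz inequality and Parseval's identity, the expectation is at most $Q^{-2}\sup_\xi|S(\xi)|\,\|\Gamma_\xi\|$ in magnitude.

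Let $\theta>0$ be the distance from $\xi$ to the nearest integer. Summing the geometric series gives

$$|S(\xi)|=\frac{2\sin^2(\pi Q\xi)}{|\sin\pi\xi|}\le\min(\pi^2Q^2\theta,\ 1/\theta).$$

Divide $[Q]$ into at most $2Q\theta+1$ intervals, each containing at most $\lfloor1/\theta\rfloor$ integers. Within one interval the numbers $p\xi$ are at distance at least $\theta$ modulo 1. The large sieve gives

$$\|\Gamma_\xi\|^2\le(2Q\theta+1)(Q+1/\theta)\le2(Q\theta+1)^2/\theta .$$

Thus $|S(\xi)|\,\|\Gamma_\xi\|$ is at most $2\sqrt2\,\pi^2Q^2\sqrt\theta$ when $\theta\le1/Q$, and at most $2\sqrt2\,Q/\sqrt\theta$ when $\theta\ge1/Q$. In both cases it is at most $28Q^{3/2}$. □

*Proof of Theorem 1.* The parameters of Definition 5 satisfy the hypotheses, since $28Q^{-1/2}\le4^{-k}$ and $4(\log M+16k)+5\le128k$. So it suffices to prove the general statement.

Put $K=2^{k/4}$. Then $K\ge64k$, $R=K^4$, and $g$ is $K^{-8}$-hard under some $\mu$. Suppose $F$ represents WINNER and has rank and precision at most $K$. We may assume that $1\le|F|\le2^K$.

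Let $\mu_1,\mu_2$ be the marginals of $\mu$. Let $\alpha$ be the distribution on rows in which the $i_j$ and $a_j$ are uniform, $x_j\sim\mu_1$, and all are independent. Let $\beta_0$ be the distribution of a slot $(b,y)$ with $b$ uniform and, independently, $y\sim\mu_2$. Let $\beta=\beta_0^{kM}$ be the resulting distribution on columns. We discard rows and columns of probability zero.

*Step 1: Rescaling.* Let $c(X,Y)=\log|F(X,Y)|-|\ell(X,Y)|$. Among all joint distributions with marginals $\alpha$ and $\beta$, let $\Pi$ maximize the expectation of $c$. By linear programming duality there are functions $\phi,\psi$ with $\phi(X)+\psi(Y)\ge c(X,Y)$ everywhere, and with equality on the support of $\Pi$. The matrix $G(X,Y)=2^{-\phi(X)-\psi(Y)}F(X,Y)$ has the same rank and signs as $F$, and

$$|G(X,Y)|\le2^{|\ell(X,Y)|},\quad\text{with equality on the support of }\Pi.\tag{1}$$

One admissible joint distribution is obtained by drawing $Y\sim\beta$, drawing the $i_j$ and $x_j$ independently as in $\alpha$, and setting $a_j=b_{j,i_j}$. It has $\ell=0$, and hence $c\ge0$. Therefore $\mathbf E_\Pi\,c\ge0$, which gives $\mathbf E_\Pi|\ell|\le K$. By Markov's inequality, $|\ell|<2K$ with probability at least $1/2$. So there is an integer $h$ with

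$$|h|<2K,\qquad\Pi(\ell=h)\ge\frac1{8K}.$$

Let $\nu$ be $\Pi$ conditioned on $\ell=h$, and call the pairs in its support *tight*. A tight pair has level $h$ and satisfies $|G|=2^{|h|}$. The marginals of $\nu$ satisfy $\nu_X\le8K\alpha$ and $\nu_Y\le8K\beta$.

*Step 2: Unread slots can be prescribed.* For a row $X$, a *transversal* is a tuple $J=(i'_1,\dots,i'_k)\in[M]^k$ with $i'_j\ne i_j$ for all $j$. Let $Y_J$ be the list of the slots of $Y$ in positions $(j,i'_j)$. Call a triple $(X,J,Z)$ *extendable* if there is a tight pair $(X,Y)$ with $Y_J=Z$. For each extendable triple fix one such $Y$, and call it the *witness*.

Let $\lambda$ be the distribution on triples in which $X\sim\alpha$, $J$ is a uniform transversal for $X$, and $Z\sim\beta_0^k$ is independent of both. We claim that

$$\lambda(\text{extendable})\ge\frac1{8K^2}.\tag{2}$$

Write $D$ for relative entropy and $I$ for mutual information. There are at most $(MR|\mathcal X|)^k$ rows, and $\log8K\le k$. Hence

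$$\mathbf E_{X\sim\nu_X}D(\nu_{Y|X}\|\beta)=I_\nu(X;Y)+D(\nu_Y\|\beta)\le k\log(MR|\mathcal X|)+k\le(M-1)\frac k4 .$$

Fix $X$. For each $j$, list the $M-1$ indices other than $i_j$ in an independent random order. This partitions the unread slots into $M-1$ transversals, each uniformly distributed. Relative entropy with respect to a product measure is superadditive over disjoint sets of coordinates, so

$$\mathbf E_J\,D(\nu_{Y_J|X}\|\beta_0^k)\le\frac{D(\nu_{Y|X}\|\beta)}{M-1}.$$

Let $\nu'$ be the distribution of $(X,J,Y_J)$ when $(X,Y)\sim\nu$ and $J$ is a uniform transversal. By the chain rule,

$$D(\nu'\|\lambda)\le D(\nu_X\|\alpha)+\frac k4\le\log(8K^2).$$

By Jensen's inequality, the support of $\nu'$ has $\lambda$-measure at least $2^{-D(\nu'\|\lambda)}$. This support consists of extendable triples, which proves (2).

*Step 3: A random submatrix.* Make the following independent choices. For each $j$, choose a uniform ordered pair of distinct indices $i_j^0,i_j^1\in[M]$. For each $j$ and each $e\in\{0,1\}$, choose $a_j^e\in[R]$ uniformly and choose $(x_j^e,y_j^e)\sim\mu$. Put

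$$b_j^e=(a_j^e+h+1)\bmod R.$$

Call the outcome *regular* if $b_j^e=a_j^e+h+1$ for all $j$ and $e$. It fails to be regular with probability at most $2k\cdot2K/R\le1/(16K^2)$.

For $u\in\{0,1\}^k$ define

$$X_u=(i_j^{u_j},a_j^{u_j},x_j^{u_j})_{j\le k},\qquad J_u=(i_j^{1-u_j})_{j\le k},\qquad Z_u=(b_j^{1-u_j},y_j^{1-u_j})_{j\le k}.$$

For each fixed $u$, the triple $(X_u,J_u,Z_u)$ has distribution $\lambda$. Call $u$ *live* if the outcome is regular and this triple is extendable. In that case let $Y_u$ be its witness. By (2),

$$\Pr(u\text{ is live})\ge\frac1{16K^2}.\tag{3}$$

*Step 4: The off-diagonal entries are small.* For $v\ne u$, put $\epsilon_{vu}=2^{-|h|}|G(X_v,Y_u)|$ if $u$ is live, and $\epsilon_{vu}=0$ otherwise. We claim that

$$\mathbf E\,\epsilon_{vu}\le2K^{-7}.\tag{4}$$

Suppose $u$ is live, and consider the scores at $(X_v,Y_u)$.

- If $v_j=u_j$, the score of $j$ is the same as at the tight pair $(X_u,Y_u)$. It is therefore at most $h$.
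- If $v_j\ne u_j$, then $X_v$ reads the prescribed slot $(b_j^{v_j},y_j^{v_j})$ of $Y_u$. The score of $j$ is therefore exactly $h+1$.

So the level is $h+1$, and the winner is the largest index $m$ with $v_m\ne u_m$. Put $(x,y)=(x_m^{v_m},y_m^{v_m})$. Then $G(X_v,Y_u)$ has sign $g(x,y)$, and by (1) its magnitude is at most $2^{|h|+1}$.

Now fix all the random choices except the pair $(x,y)$. The row $X_v$ depends only on $x$. The triple $(X_u,J_u,Z_u)$ depends only on $y$, and regularity depends on neither. Hence the event that $u$ is live, and the column $Y_u$, depend only on $y$.

For $x$ and $y$ in the supports of $\mu_1$ and $\mu_2$, put $A(x,y)=2^{-|h|-1}G(X_v,Y_u)$ when $u$ is live. Put $A(x,y)=0$ in all other cases. Apart from zero rows and columns, $A$ is a multiple of a submatrix of $G$, so its rank is at most $K$. Also $0\le gA\le1$. Lemma 1 gives $\mathbf E_\mu|A|\le K^{-7}$, which proves (4).

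*Step 5: The rank is large.* Call $u$ *good* if it is live and $\sum_{v\ne u}\epsilon_{vu}<1$. The number of live $u$ that are not good is at most $\sum_u\sum_{v\ne u}\epsilon_{vu}$. There are $K^4$ strings $u$. By (3) and (4), the expected number of good strings is at least

$$\frac{K^4}{16K^2}-K^8\cdot2K^{-7}=\frac{K^2}{16}-2K>K.$$

Fix an outcome with more than $K$ good strings. The matrix $\big(2^{-|h|}G(X_v,Y_u)\big)$, indexed by good $v$ and $u$, has diagonal entries $\pm1$. It is strictly diagonally dominant by columns, and so it is nonsingular. Thus $G$ has rank greater than $K$, a contradiction. □

*Proof of Theorem 2.* We may assume $t\le n$. Put $T=nsW$. We use the following classical fact [15]: *every threshold function of $m$ Boolean variables is the sign of a nowhere vanishing affine form with integer coefficients of magnitude $2^{O(m\log m)}$.*

Each of the first $s$ elements is a linear combination of the indicators of the at most $2nW+1$ values of its linear form. As a matrix in $X$ and $Y$, each indicator has at most $2nW+1$ distinct rows. The output is a threshold function of these indicators, the inputs, and the other $t$ gates. Applying the classical fact to the output and to those $t$ gates, we find that $f_n$ is represented by an integer matrix

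$$F_0=A+\sum_{j=1}^t c_j\,sgn(L_j).$$

Here $A$ is an integer matrix of rank $T^{O(1)}$, the $c_j$ are integers, and $\max|A|+\sum|c_j|\le2^B$ for a positive integer $B=T^{O(1)}$. Each $L_j$ is an integer affine form with $1\le|L_j|\le2^b$, where $b=O(n\log n)$.

We remove the $t$ gates by rational approximation, as in [20], using a construction from [2]. Let

$$P(u)=\prod_{i=0}^b(u+2^i)^{2B},\qquad N(u)=P(u)-P(-u),\qquad E(u)=P(u)+P(-u).$$

If $1\le u\le2^b$, every ratio $|u-2^i|/(u+2^i)$ is at most 1, and one of them is at most $1/3$. So $0\le P(-u)\le9^{-B}P(u)$. Consequently $|N(u)/E(u)-sgn(u)|\le2\cdot9^{-B}$ whenever $1\le|u|\le2^b$.

Since $2^{B+1}9^{-B}<1\le|F_0|$, the integer matrix

$$F=\Big(A+\sum_j c_j\frac{N(L_j)}{E(L_j)}\Big)\prod_jE(L_j)$$

also represents $f_n$, where all operations are entrywise. Its precision is $T^{O(1)}$. An affine form is a function of $X$ plus a function of $Y$, so a polynomial of degree $d$ in it has rank at most $d+1$. Rank is submultiplicative under entrywise products, so $F$ has rank $T^{O(t+1)}$. Theorem 1 now gives $T^{O(t+1)}\ge2^{k/4}$. □

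**Remark 1** The first $s$ elements may be threshold gates, sigmoidal elements with integer weights and arbitrary real thresholds, or arbitrary symmetric gates such as PARITY and the Complete Quadratic function. We have not been able to remove the bound on the hidden weights. Whether $f_n$ has small depth-2 threshold circuits with unrestricted weights in both layers is left open. □

# 3 Results for $\gamma$-Networks

We now turn to continuous elements, for which $f_n$ is easy. An exponential function can select the winner, and interpolation then makes the weights small. A *Gaussian radial basis element* computes $\exp(-\|z-c\|^2)$ for some center $c$.

**Theorem 3**

(a) The function $f_n$ is the sign of a nowhere vanishing linear combination of $O(n^{2/3})$ exponentials $e^{w\cdot z}$. Hence its sign rank is $O(n^{2/3})$ under every partition of the variables.

(b) It is computed, with some positive separation, by a depth-2 network with $O(n^{2/3})$ hidden sigmoidal elements and unrestricted weights. The same holds with Gaussian radial basis elements.

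(c) It is computed, with some positive separation, by a depth-2 sigmoidal network of size $O(n^{8/3})$ whose weights and thresholds all lie in $[-1,1]$. □

*Proof.* The domain is finite, so any sufficiently close approximation to a nowhere vanishing function has the same signs. We use this repeatedly.

(a) Let $d_{j,i}$ be the Hamming distance between the binary representations of $i_j$ and $i$. For fixed $j$ and $i$, this is an affine function of the inputs, and so is

$$\Lambda_{j,i}=k(b_{j,i}-a_j)+j-3kR\,d_{j,i}.$$

If $i\ne i_j$ then $\Lambda_{j,i}\le-2kR$, and if $i=i_j$ then $\Lambda_{j,i}>-kR$. It follows that $\Lambda_{j,i}$ has a unique maximum, attained when $j$ is the winner and $i=i_j$.

Write $x_j=(p,q)$ and $y_{j,i}=(p',q')$, and let $P_{j,i}=pp'+q-q'+Q+\frac12$. This is nonzero and has sign $g_Q(x_j,y_{j,i})$. For a sufficiently large integer $C$, the sum

$$\sum_{j,i}2^{C\Lambda_{j,i}}P_{j,i}\tag{5}$$

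is therefore nonzero and has sign $f_n$. Moreover,

$$P_{j,i}=\lim_{\epsilon\to0}\left[\frac{(e^{\epsilon p}-1)(e^{\epsilon p'}-1)}{\epsilon^2}+\frac{e^{\epsilon(q-q'+Q+1/2)}-1}{\epsilon}\right].$$

The bracket is a combination of five exponentials of affine functions. Substituting it in (5), with $\epsilon$ small, gives $5kM=O(n^{2/3})$ exponentials. Each has rank 1 under any partition.

(b) We have $e^u=\lim_{\theta\to\infty}e^\theta(1+\sigma(u-\theta))/2$. Also, on $\{1,-1\}^n$ the function $e^{w\cdot z}$ is a constant multiple of $\exp(-\|z-w/2\|^2)$. Both claims follow from (a).

(c) Fix one exponential $e^{w\cdot z}$, and put $\tau_l=\tanh w_l$. On $\{1,-1\}^n$ the exponential is a constant multiple of $H(1)$, where

$$H(r)=\prod_{l=1}^n(1+r\tau_lz_l).$$

For $0\le r\le1$ we have $H(r)=\kappa(r)e^{L_r(z)}$, with

$$\kappa(r)=\prod_l\sqrt{1-r^2\tau_l^2},\qquad L_r(z)=\sum_l z_l\,\mathrm{artanh}(r\tau_l).$$

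Since $H$ has degree at most $n$ in $r$, Lagrange interpolation gives $H(1)=\sum_{m=0}^n c_m(\epsilon)H(m\epsilon)$. The coefficients do not depend on $z$, and they are $O(\epsilon^{-n})$ as $\epsilon\to0$. We also have $L_{m\epsilon}(z)=O(\epsilon)$. Replacing each $e^{L_{m\epsilon}}$ by its Taylor polynomial of degree $n$ thus changes the sum by $O(\epsilon)$. So $e^{w\cdot z}$ is a limit of sums of $n+1$ terms, each a polynomial of degree at most $n$ in one linear form.

Choose $\theta\in(-1,1)$ with $\sigma^{(d)}(\theta)\ne0$ for $d=0,\dots,n$. This is possible because these derivatives are nonzero analytic functions. For any linear form $L$ and any $d\le n$,

$$\sigma^{(d)}(\theta)\,L^d=\lim_{\rho\to0}\ \rho^{-d}\sum_{i=0}^d(-1)^{d-i}\binom di\sigma(\theta+i\rho L).$$

A polynomial of degree at most $n$ in $L$ is therefore a limit of combinations of the $n+1$ elements $\sigma(\theta+i\rho L)$, whose weights tend to zero.

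Altogether, $f_n$ is the sign of a nowhere vanishing combination of $5kM(n+1)^2=O(n^{8/3})$ elements with weights and thresholds in $[-1,1]$. Multiply this combination by a small positive constant, feed it to a sigmoidal output element, and take $t_C=0$. □

The limits in this proof leave a very small separation. Our last theorem shows that this is unavoidable, even for much larger networks with much larger weights. Its hypothesis on $\gamma$ holds for $\sigma(u)$ and for $e^{-u^2}$.

**Theorem 4** Let $\gamma$ extend to a bounded analytic function on the strip $|\mathrm{Im}\,u|\le1$. Suppose a depth-2 network with $s\ge1$ hidden $\gamma$ elements and a sigmoidal output element computes $f_n$ with separation $\delta$. Suppose all its weights are real numbers of magnitude at most $W\ge1$; the thresholds may be arbitrary. Then

$$sW\log(2/\delta)=2^{\Omega(n^{1/3})}.\qquad\square$$

*Proof.* Since $f_n$ is not constant, $t_C\in(-1,1)$ and $\delta<1$. Let $F_0$ be the argument of the output element minus $\sigma^{-1}(t_C)$. As $0<\sigma'\le1$, we have $f_nF_0\ge\delta$. The function $F_0$ takes both signs and varies by $O(nsW)$, so $|F_0|=O(nsW)$.

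We use Bernstein's theorem [22, Theorem 8.2]: *a function that is analytic and bounded by $C$ inside the ellipse with foci $\pm1$ and sum of semiaxes $\rho>1$ can be approximated on $[-1,1]$ within $2C\rho^{-d}/(\rho-1)$ by a polynomial of degree $d$.*

The argument of a hidden element stays in an interval of length $2nW$. After rescaling this interval, the ellipse with $\rho=1+1/(nW)$ lies in the strip. So we can replace each hidden element, with error at most $\delta/(2sW)$, by a polynomial in its argument of degree

$$d=O\big(nW\log(nsW/\delta)\big).$$

The resulting matrix is within $\delta/2$ of $F_0$, and hence represents $f_n$. Its rank is at most $s(d+1)+2$, and its precision is $O(\log(nsW/\delta))$. Theorem 1 gives $\big(nsW\log(2/\delta)\big)^{O(1)}\ge2^{k/4}$. □

**Remark 2** By Theorem 3(a) and [17], $f_n$ has a two-party protocol with private coins that uses $O(\log n)$ bits and is correct with probability greater than $1/2$ on every input. For any protocol with $c$ bits, the matrix of acceptance probabilities minus $1/2$ has rank $2^{O(c)}$. By Theorem 1, every such protocol with $o(n^{1/3})$ bits has advantage at most $2^{-2^{\Omega(n^{1/3})}}$ on some input. The corresponding bounds in [3, 19, 10] are singly exponential. □

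**Remark 3** Encode the bits $0,1$ by the values $1,2$, as in [9]. Then each $2^{C\Lambda_{j,i}}$ is a constant times a monomial with integer exponents, and each $P_{j,i}$ has $O(k^2)$ monomials. After negative exponents are cleared, (5) expresses $f_n$ as the sign of a polynomial on $\{1,2\}^n$ with $O(n^{4/3})$ monomials. On the other hand, a monomial of degree at most $d$ is a function of a linear form with integer weights at most $d$. By Theorem 2, any such representation with $s$ monomials and degree $d$ has $sd=2^{\Omega(n^{1/3})}$. □

# References

[1] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[2] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. System Sci.*, 50:191–202, 1995.

[3] H. Buhrman, N. Vereshchagin, and R. de Wolf. On computation and communication with small bias. *IEEE Conference on Computational Complexity*, 2007.

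[4] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. *IEEE Symp. Found. Comp. Sci.*, 2018.

[5] B. DasGupta and G. Schnitger. Analog versus discrete neural networks. *Neural Computation*, 8:805–818, 1996.

[6] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. *FSTTCS*, 2001.

[7] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[8] J. E. Goodman, R. Pollack, and B. Sturmfels. Coordinate representation of order types requires exponential storage. *ACM Symposium on Theory of Computing*, 1989.

[9] K. A. Hansen and V. V. Podolskii. Polynomial threshold functions and Boolean threshold circuits. *Information and Computation*, 240:56–73, 2015.

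[10] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. *Computational Complexity Conference*, 2020.

[11] R. J. Kang and T. Müller. Sphere and dot product representations of graphs. *Discrete Comput. Geom.*, 47:548–568, 2012.

[12] J. Li, D. Reichman, R. Williams, and T. Wu. New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910, 2026.

[13] W. Maass, G. Schnitger, and E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. *IEEE Symp. Found. Comp. Sci.*, 1991.

[14] H. L. Montgomery. The analytic principle of the large sieve. *Bull. Amer. Math. Soc.*, 84:547–567, 1978.

[15] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[16] M. Olschowka and A. Neumaier. A new pivoting strategy for Gaussian elimination. *Linear Algebra Appl.*, 240:131–151, 1996.

[17] R. Paturi and J. Simon. Probabilistic communication complexity. *J. Comput. System Sci.*, 33:106–123, 1986.

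[18] V. V. Podolskii. A uniform lower bound on weights of perceptrons. *Computer Science Symposium in Russia*, 2008.

[19] A. A. Sherstov. Halfspace matrices. *Computational Complexity*, 17:149–178, 2008.

[20] K.-Y. Siu, V. Roychowdhury, and T. Kailath. Computing with almost optimal size neural networks. *Advances in Neural Information Processing Systems 5*, 1992.

[21] T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

[22] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
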